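\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\pair}[1]{\langle #1 \rangle}
\newcommand{\SO}{\mathrm{SO(3)}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Torque Reversals in Time Optimal Attitude Control of a\\ Spherically Symmetric Rigid Body with a Two-Norm Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Time optimal attitude maneuvers are considered for a rigid body with three equal moments of inertia and a bound on the two-norm of the control moment. These maneuvers are known to have no singular arc, and the control is continuous except at isolated instants where it reverses its direction. We prove that there are at most three reversals, for arbitrary boundary attitudes and angular velocities, although the first order necessary conditions have solutions with arbitrarily many. The bound cannot be lowered below two: from every initial state with a sufficiently fast spin, a maneuver is constructed whose unique globally optimal control reverses exactly twice. Two is the exact maximum among maneuvers whose total control impulse is at most half of the initial angular momentum. Whether three reversals occur outside this class is left open.
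\end{abstract}

\section{Introduction}
A spacecraft that is reoriented in minimal time uses its full control moment, and it may have to reverse that moment instantaneously. Each reversal is a demanding command for the actuators. It is also a point where the optimal control law is undefined, and where the equations solved by a shooting method are not smooth. It is therefore useful to know how many reversals an optimal maneuver can contain.

Early work on time optimal maneuvers is surveyed in~\cite{ScrTho}. A standard model is the spherically symmetric body, which is treated with a bound on each control component in~\cite{BilWie,SeyKum}. For a bound on the two-norm, Lee, Leok, and McClamroch~\cite{LLM} derived necessary conditions on $\SO$ and showed that singular arcs do not exist. Their argument places no limit on the number of isolated zeros of the multiplier, which are the reversals. A rest-to-rest rotation of a spherically symmetric body has one reversal. A point mass in Euclidean space has at most one for any boundary conditions, since its multiplier is affine in time.

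The closest later results concern general systems with the control in a ball. Agrachev and Biolo proved that, under a bracket condition, an extremal switches at most once in a small neighborhood~\cite{AgrBio1}, and they gave conditions for a short arc through one switching to be optimal~\cite{AgrBio2}. Further optimality conditions for broken extremals appear in~\cite{CaiOri,AgrMot}. Caillau, F\'ejoz, Orieux, and Roussarie~\cite{CFOR} described the logarithmic singularity of the extremal flow at a reversal, and they bounded the number of reversals in orbit transfers by a quantity that grows with the transfer time. Noakes~\cite{Noa} studied the extremal equations used here, on spheres and on $\SO$, and showed that the zeros of the multiplier are discrete. For the attitude problem of~\cite{LLM}, we know of no earlier bound that is independent of the boundary conditions, and of no maneuver with two reversals that has been proved optimal.

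Here we determine, to within one reversal, how far the exclusion of singular arcs in~\cite{LLM} can be strengthened for a spherically symmetric body. A uniform bound is not to be expected from the multiplier equations. They are oscillatory when the body spins, and we show that they allow one reversal in every revolution, indefinitely. For oscillatory linear systems, the number of switchings can indeed grow in proportion to the maneuver time~\cite{DOM}.

For this body and the two-norm bound, the results are that (i) every time optimal control has at most three reversals, (ii) it has at most two if its total impulse does not exceed half of the initial angular momentum, and (iii) two reversals do occur in that class. We do not decide whether the maximum over all boundary conditions is two or three.

Section II states the problem and describes the extremals with several reversals. The upper bounds are proved in Section III, and the example is constructed in Section IV.

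\section{Time Optimal Attitude Control}

\subsection{Equations of Motion}
Let the inertia matrix be $J=jI_{3\times3}$ with $j>0$. The attitude $R\in\SO$ and the body angular velocity $\Omega\in\R^3$ satisfy
\begin{align}
j\dot\Omega=u,\qquad \dot R=R\hat\Omega,\qquad \norm{u}\le\bar u,\label{eq:body}
\end{align}
where $\hat xy=x\times y$. The unit of time is chosen so that $\bar u=2j$. Put $\omega=\Omega/2$ and $U=u/\bar u$, and lift $R(t)$ to a unit quaternion $q(t)\in\Sph^3$. With vectors regarded as imaginary quaternions, we have $\dot q=q\omega$ and $\dot\omega=U$.

The covariant derivative along $q$ on the unit sphere is $D(qX)=q(\dot X+\omega\times X)$. Hence \eqref{eq:body} becomes
\begin{align}
\dot q=v,\qquad Dv=w,\qquad \norm{w}\le1,\label{eq:sphere}
\end{align}
where $w=qU$. This system is invariant under $\mathrm{O}(4)$ and under time reversal.

\subsection{Time Optimal Attitude Control Problem}
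The states $(R_\circ,\Omega_\circ)$ and $(R_f,\Omega_f)$ are given, and the duration $t_f$ of a transfer between them is minimized over all measurable controls. Optimality is always meant globally, and controls that agree almost everywhere are identified. A \textit{reversal} is an interior time at which the one-sided limits of the control are nonzero and opposite.

\subsection{Necessary Conditions for Optimality}
We use the maximum principle~\cite{AgrSac} in the form obtained in~\cite{LLM}, with $P=-\lambda^\Omega$ in the notation of that paper. Along an optimal maneuver there is a function $P\not\equiv0$ such that
\begin{align}
\ddot P+2\omega\times\dot P=0,\qquad P\cdot U=\norm{P}.\label{eq:P}
\end{align}
Normality is not assumed. The zeros of $P$ are simple, so they are finite in number and $U=P/\norm{P}$ elsewhere. Thus every optimal control has unit norm, its reversals are the interior zeros of $P$, and it has no other discontinuity.

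Define $\cL X=D^2X+\norm{v}^2X-\pair{X,v}v$. Direct calculation gives
\begin{align}
\cL(qX)=q(\ddot X+2\omega\times\dot X+U\times X).\label{eq:L}
\end{align}
Therefore $p=qP$ satisfies the equations of~\cite{Noa},
\begin{align}
\cL p=0,\qquad w=p/\norm{p}.\label{eq:p}
\end{align}
A solution $(q,p)$ of \eqref{eq:sphere}, \eqref{eq:p} with $p\not\equiv0$ is called an \textit{extremal}. The quantity $h=\norm{p}-\pair{Dp,v}$ is constant along it. The first part of the next lemma is a special case of~\cite{AgrBio1}.

\begin{lemma}\label{lem:unique}
(a) An extremal is determined by the value of $(q,v,p,Dp)$ at any one time. (b) If $p$ and $Dp$ are linearly independent on an interval, then every solution of $\cL X=0$ that is parallel to $w$ on that interval is a constant multiple of $p$ there.
\end{lemma}
\begin{proof}
(a) The equations are smooth where $p\neq0$. Let two extremals have the same data at $t=0$, with $p(0)=0$, and let $E(t)$ be the largest difference of their data on $[0,t]$. Since $\dot p=Dp-\pair{p,v}q$, we have $\norm{p-\tilde p}\le CtE(t)$, while $\norm{p}\ge t/C$ for small $t$. So $\norm{w-\tilde w}\le2\norm{p-\tilde p}/\norm{p}\le C'E(t)$, and Gronwall's inequality gives $E=0$. Negative times are treated in the same way.

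(b) If $X=gp$, then $\cL X=\ddot gp+2\dot gDp$, so $\dot g=0$.
\end{proof}

\subsection{Extremals with Several Reversals}\label{sec:several}
Consider an extremal with consecutive reversals at $t=0$ and $t=\tau$. The time origin has been shifted, and the maneuver occupies an interval $[t_-,t_+]$. Scale $p$ so that $\norm{Dp(0)}=1$.

\paragraph*{Reduction to a two-sphere}
The vectors $v(0)$ and $Dp(0)$ are independent. Otherwise, by Lemma~\ref{lem:unique}, the motion is along a great circle with $\norm{p}=|t|$, and there is no second zero. The reflection that fixes the span of $q(0),v(0),Dp(0)$ fixes the whole extremal, again by Lemma~\ref{lem:unique}. We identify this span with $\R^3$, so that $q(t)\in\Sph^2$, and we write $X^\perp=q\times X$.

The vector $e=q\times Dp+p\times v$ has derivative $q\times\cL p=0$, and it is a unit vector. Its tangential and normal components give
\begin{align}
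Dp=K:=e\times q,\qquad S:=\pair{e,q}=\pair{p^\perp,v}.
\end{align}
The vector field $K$ generates rotations about $e$. It satisfies $\nabla_XK=SX^\perp$, and the gradient of $S$ is $K^\perp$. All reversals lie on the equator $S=0$, where $\norm{Dp}=1$ and $\pair{K,v}=-h$.

\paragraph*{Scalar equations}
Let $r=\norm{p}$ and $z=\pair{p,v}$, and define $a,\kappa$ between reversals by $K=aw+\kappa w^\perp$. Then
\begin{align*}
v=(zw+Sw^\perp)/r,\quad Dw=(\kappa/r)w^\perp,\quad DK=Sv^\perp.
\end{align*}
Differentiation of the scalar products yields
\begin{gather}
\dot r=a,\qquad \dot z=2r-h,\qquad r\dot a=\kappa^2-S^2,\label{eq:s1}\\
\tfrac{d}{dt}(r\kappa)=Sz,\qquad r\dot S=aS-\kappa z.\label{eq:s2}
\end{gather}
These variables are related by
\begin{gather}
a^2+\kappa^2+S^2=1,\qquad r^2\norm{v}^2=z^2+S^2,\label{eq:s3}\\
az+S\kappa=r(r-h).\label{eq:s4}
\end{gather}
Since $|S|\le r\norm{v}$, the function $\ddot r$ is bounded on $(0,\tau)$. Since $z(0)=z(\tau)=0$, we have
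\begin{align}
h=\frac2\tau\int_0^\tau r\,dt>0.\label{eq:h}
\end{align}
For small $t>0$ we have $r\sim t$, $z\sim-ht$, and $S\sim\dot S(0)t$ with $\dot S(0)\neq0$. So $\kappa\sim-h\dot S(0)t^2/3$ by \eqref{eq:s2}. In particular, $p$ and $Dp$ are independent just after $t=0$, and Lemma~\ref{lem:unique}(b) applies there.

\paragraph*{Symmetry}
At a reversal $t_i$, let $\sigma_i$ be the rotation by $\pi$ about $q(t_i)$. The pair $(\sigma_iq,\sigma_ip)(2t_i-t)$ is an extremal with the same data at $t_i$ as $(q,p)$. Hence
\begin{align}
(q,p)(t_i+t)=(\sigma_iq,\sigma_ip)(t_i-t)\label{eq:sym}
\end{align}
whenever both sides are defined. It follows that the reversals are equally spaced. The functions $r,\norm{v}$ are even about each reversal, and $z,a,S,\kappa$ are odd.

\section{Upper Bounds on the Number of Reversals}
Three reversals enclose two arcs of equal duration. We compare the extremal with a curve that traverses the first arc faster and the second arc slower. Its velocity jumps at the reversals, so we begin by finding the cost of such jumps.

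\subsection{A Second Order Necessary Condition}
A jump along $Dp$ is realized by moving the reversal, at the quadratic cost familiar from bang-bang problems~\cite{ASZ}. A jump orthogonal to $Dp$ has no cost at second order. This is shown with the standard logarithmic cutoff, and it reflects the singularity described in~\cite{CFOR}.

\begin{lemma}\label{lem:second}
Let the extremal of Section~\ref{sec:several} be optimal, with reversals $t_i$. For small $\eps>0$, let $q_\eps$ be a continuous, piecewise $C^2$ curve that equals $q$ near $t_\pm$. Let $T_\eps$ be a piecewise linear homeomorphism of $[t_-,t_+]$ with slopes $1+O(\eps)$. Assume the following.
\begin{itemize}
\item The velocity of $q_\eps$ is continuous, except for jumps $\eps\Delta_i+O(\eps^2)$ at the times $T_\eps(t_i)$.
\item Uniformly in $s\notin\{t_i\}$, the position, velocity, and covariant acceleration of $q_\eps$ at $T_\eps(s)$ differ by $O(\eps)$ from those of $q$ at $s$. The norm of this acceleration is $1+\eps^2\Gamma(s)+O(\eps^3)$, with $\Gamma$ bounded.
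\end{itemize}
Then
\begin{align}
\int_{t_-}^{t_+}r\Gamma\,ds+\frac14\sum_i\pair{\Delta_i,Dp(t_i)}^2\ge0.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
Given a function $\tilde\omega$, solve $\dot{\tilde q}=\tilde q\tilde\omega$ from $q(t_-)$, and define the terminal error
\begin{align*}
d(\tilde\omega)=\big(\tilde\omega(t_+)-\omega(t_+),\ \mathrm{Im}[\tilde q(t_+)q(t_+)^{-1}]\big)\in\R^6.
\end{align*}
Its second component is a smooth function of $\tilde\omega\in L^1$, with derivative $\delta\omega\mapsto\int R\,\delta\omega\,dt$ at $\omega$. The vector $R\dot P$ is constant by \eqref{eq:P}. Put $\Lambda(d_1,d_2)=P(t_+)\cdot d_1-R\dot P\cdot d_2$. If $\delta\omega$ has bounded variation and $\delta\omega(t_-)=0$, integration by parts gives the Stieltjes integral
\begin{align}
\Lambda\,d'(\omega)\delta\omega=\int P\cdot\mathrm{d}(\delta\omega).\label{eq:Lam}
\end{align}

\textit{Step 1: a consequence of optimality.}
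Fix a closed interval $I\subset(0,\tau)$ of positive length on which $\kappa\ne0$. Let $\tilde\omega$ start from $\omega(t_-)$ and be generated by a control $\tilde U$ of unit norm. Suppose that $\tilde\omega-\omega=O(\eps)$ uniformly, and that $\tilde U-U=O(\eps)$ on $I$. We claim that
\begin{align}
\Lambda d(\tilde\omega)\le C\eps\norm{d(\tilde\omega)}.\label{eq:claim}
\end{align}

A linear form $\mu_1\cdot d_1-\mu_2\cdot d_2$, applied to the linearized error of a control variation $n$, equals $\int\tilde P\cdot n\,dt$. Here $\tilde P(t_+)=\mu_1$ and $\dot{\tilde P}=R^T\mu_2$. If the form vanishes for all bounded $n\perp U$ supported in $I$, then $\tilde P$ is parallel to $U$ on $I$. By \eqref{eq:L} and Lemma~\ref{lem:unique}(b), the form is then a multiple of $\Lambda$. So there are five such variations $n_1,\dots,n_5$ whose linearized errors span $\ker\Lambda$. Let $n_6=-U$ on $I$ and $n_6=0$ elsewhere.

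The error of the control $\tilde U+\sum y_ln_l$ has derivative $M+O(\eps+\norm{y})$ in $y$, where $M$ is a fixed invertible matrix. Hence this error vanishes for some $y$ with $\norm{y}\le C\norm{d(\tilde\omega)}=O(\eps)$. Applying $\Lambda$ gives
\begin{align*}
\Lambda d(\tilde\omega)=y_6\int_Ir\,dt+O(\eps\norm{y}).
\end{align*}
On $I$, the corrected control has squared norm $1-2y_6+O(\eps\norm{y})$. If this were less than one throughout $I$, that control would be admissible and optimal without having unit norm. Thus $y_6\le C\eps\norm{y}$, which proves \eqref{eq:claim}.

\textit{Step 2: removal of the jumps.}
Let $\omega_\eps=q_\eps^{-1}\dot q_\eps$, so that $d(\omega_\eps)=0$. Let $U_\eps$ be its derivative away from the jumps, and put $V=U_\eps/\norm{U_\eps}$. Fix a small $\eta>0$. Below, $\eps$ is small in terms of $\eta$, and the constants do not depend on $\eta$.

Near the $i$-th jump write $\xi=t-T_\eps(t_i)$, $c=\dot P(t_i)$, and $q(t_i)^{-1}\Delta_i=\alpha_ic+\zeta$ with $\zeta\perp c$. Then $\alpha_i=\pair{\Delta_i,Dp(t_i)}$ and $V=\mathrm{sgn}(\xi)c+O(|\xi|+\eps)$. We obtain $\tilde U$ from $V$ by two changes at each jump.
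\begin{itemize}
\item For $\xi$ between $0$ and $-\eps\alpha_i/2$, replace $V$ by $-V$.
\item For $\eta^2\le\xi\le\eta$, replace $V$ by the unit vector along $V+\eps\chi\zeta_V$, where $\zeta_V=\zeta-(\zeta\cdot V)V$ and $\chi=1/(\xi|\log\eta|)$.
\end{itemize}
On $[\eta^2,\eta]$ we have
\begin{align*}
\int\chi\,d\xi=1,\quad\int\xi\chi\,d\xi\le\eta,\quad\int\xi\chi^2d\xi=\frac1{|\log\eta|}.
\end{align*}
So the integral of $\tilde U-V$ near the jump equals the jump of $\omega_\eps$, up to $O(\eta\eps)$. Consequently, $\tilde\omega-\omega_\eps$ is $O(\eps)$ uniformly, and it is $O(\eta\eps)$ in $L^1$ and at $t_+$. Step 1 applies with $d(\tilde\omega)=O(\eta\eps)$. Since $d'$ changes by $O(\eps)$ in the region considered, \eqref{eq:Lam} and \eqref{eq:claim} give
\begin{align}
\int P\cdot\mathrm{d}(\tilde\omega-\omega_\eps)\le C\eta\eps^2.\label{eq:stj}
\end{align}

We evaluate the left side. The replacement of $U_\eps$ by $V$ contributes $-\eps^2\int r\Gamma\,ds+O(\eps^3)$. With $P_i=P(T_\eps(t_i))=O(\eps)$, the $i$-th jump and its two changes together contribute
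\begin{align*}
\int(P-P_i)\cdot(\tilde U-V)\,dt+O(\eta\eps^2).
\end{align*}
The first change gives $-2\int|\xi|\,d\xi+O(\eps^3)=-\eps^2\alpha_i^2/4+O(\eps^3)$.

For the second change, $P-P_i=P(t_i+\xi)+O(\eps\xi)$ and $V=U(t_i+\xi)+O(\eps)$. Hence $(P-P_i)\cdot\zeta_V=O(\eps\xi)$. As $\tilde U-V=\eps\chi\zeta_V+O(\eps^2\chi^2)$, this change gives $O(\eps^2\eta+\eps^2/|\log\eta|)$. Divide \eqref{eq:stj} by $\eps^2$, let $\eps\to0$, and then let $\eta\to0$ to obtain \eqref{eq:second}.
\end{proof}

\subsection{Variations over Two Arcs}
Suppose that an optimal extremal has consecutive reversals at $0,\tau,2\tau$. We derive two integral inequalities from Lemma~\ref{lem:second}.

\paragraph*{Expressions for variations}
For scalar functions $k,g$ on an arc, let $X=gp$ and consider the curve
\begin{align}
s\mapsto\exp(\eps k(s)\hat e)\,\exp_{q(s)}(\eps X(s)),\label{eq:var}
\end{align}
where $\exp_q$ is the exponential map of $\Sph^2$. Let $\cR(X,Y)Z=\pair{Y,Z}X-\pair{X,Z}Y$ be the curvature tensor. After parallel transport to $q(s)$, the curve $\exp_q(\eps X)$ has velocity $v+\eps DX+O(\eps^2)$ and covariant acceleration
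\begin{align*}
w+\eps\cL X+\eps^2\{2\cR(X,v)DX+\tfrac12\cR(X,w)X\}+O(\eps^3).
\end{align*}
This follows by commuting the covariant derivatives in $\eps$ and $s$. Here $\cR(X,w)=0$, since $X$ is parallel to $w$.

In the rotating frame, the first factor of \eqref{eq:var} adds $\eps\ddot kK+2\eps\dot kSv^\perp+\eps^2\dot k^2SK^\perp$, evaluated along $\exp_q(\eps X)$. Up to an isometry, the acceleration of \eqref{eq:var} is therefore $w+\eps A_1+\eps^2A_2+O(\eps^3)$, where
\begin{align*}
A_1&=\ddot gp+(2\dot g+\ddot k)K+2\dot kSv^\perp,\\
A_2&=2\cR(X,v)DX+\ddot kSX^\perp+2\dot k\pair{K^\perp,X}v^\perp\\
&\quad+2\dot kS(DX)^\perp+\dot k^2SK^\perp.
\end{align*}
The components along $w$ of the five terms of $A_2$ are $S\kappa$ times $2g^2$, $0$, $2\dot kg$, $-2\dot kg$, and $-\dot k^2$. Thus
\begin{align}
\pair{A_2,w}=(2g^2-\dot k^2)S\kappa.\label{eq:A2}
\end{align}

\paragraph*{Displacement along the multiplier}
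Take $k=0$ and $T_\eps(s)=s$, with $g=1$ on $[0,2\tau]$ and $g=0$ elsewhere. The curve is continuous because $p$ vanishes at the reversals. We have $A_1=0$, and $\Gamma=2S\kappa$ on $[0,2\tau]$. The only jumps are $\Delta=K$ at $0$ and $\Delta=-K$ at $2\tau$. So \eqref{eq:second} reads $2\int_0^{2\tau}rS\kappa\,ds+\frac12\ge0$.

\paragraph*{Exchange of time between the arcs}
On $[0,\tau]$ take
\begin{align*}
\dot k=2r,\qquad g=h-2r,\qquad \dot T_\eps=1-\eps,
\end{align*}
with $k(0)=T_\eps(0)=0$. On $[\tau,2\tau]$ take $\dot k=-2r$, $g=2r-h$, and $\dot T_\eps=1+\eps$. By \eqref{eq:sym}, $k(2\tau)=0$, and clearly $T_\eps(2\tau)=2\tau$. Let $q_\eps(T_\eps(s))$ be given by \eqref{eq:var}, and leave the rest of the maneuver unchanged.

At either end of the first arc, the velocity in the rotating frame is
\begin{align*}
(1-\eps)^{-1}(v+\eps hK)=v+\eps(v+hK)+O(\eps^2).
\end{align*}
On the second arc, $\eps$ is replaced by $-\eps$. Since $\pair{v+hK,K}=0$ at a reversal, all three jumps are orthogonal to $Dp$.

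On the first arc, \eqref{eq:s1} and \eqref{eq:s3} give
\begin{align*}
\pair{A_1,w}&=-2(\kappa^2-S^2)-2a^2-4S^2=-2,\\
\pair{A_1,w^\perp}&=4Sz-2a\kappa.
\end{align*}
The change of time multiplies the acceleration by $(1-\eps)^{-2}=1+2\eps+3\eps^2+O(\eps^3)$. The first order term in its norm therefore cancels. By \eqref{eq:A2}, the second order coefficient is
\begin{align}
\Gamma=2(2Sz-a\kappa)^2+\{2(h-2r)^2-4r^2\}S\kappa-1.\label{eq:Gam}
\end{align}
The same formula holds on the second arc.

Both $rS\kappa$ and $r\Gamma$ are even about $\tau$. Hence an optimal extremal with three reversals satisfies
\begin{align}
\int_0^\tau rS\kappa\,dt\ge-\frac18,\qquad\int_0^\tau r\Gamma\,dt\ge0,\label{eq:two}
\end{align}
where $\Gamma$ denotes \eqref{eq:Gam} from now on.

\subsection{Time Reversal of a Subarc}\label{sec:four}
Next we show that four reversals would have to occur at equal speeds. The argument is of the Maxwell point type, as used for elastic curves in~\cite{Sac}.

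\begin{lemma}\label{lem:max}
Let the extremal of Section~\ref{sec:several} be optimal. Suppose that $0<s<s'\le t_+$, $\norm{v(s)}=\norm{v(s')}$, and
\begin{align}
\pair{v(s),q(s')}+\pair{q(s),v(s')}=0.\label{eq:max}
\end{align}
Then $t\mapsto s+s'-t$ preserves the speed on $[s,s']$, and it permutes the reversals in $(s,s')$.
\end{lemma}
\begin{proof}
The two lists
\begin{gather*}
(q(s),\,v(s),\,q(s'),\,v(s')),\\
(q(s'),\,-v(s'),\,q(s),\,-v(s))
\end{gather*}
have the same Gram matrix. So some $\sigma\in\mathrm{O}(4)$ maps the first to the second. Replace $q(t)$ by $\sigma q(s+s'-t)$ on $[s,s']$. The new curve is admissible, and it has the same boundary states and duration. It is therefore optimal, and it carries a multiplier.

The two curves agree on $[0,s]$. By Lemma~\ref{lem:unique}(b), their multipliers agree just after $0$, up to a positive factor. By Lemma~\ref{lem:unique}(a), the curves coincide. Thus $q(t)=\sigma q(s+s'-t)$ on $[s,s']$.
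\end{proof}

Suppose that $q(t+\ell)=Gq(t)$ for $t\in[0,\tau]$, where $\ell>0$, $G\in\mathrm{O}(3)$, and $G$ acts on the equatorial plane as a rotation. Then $\pair{q,Gq}$ is an affine function of $S^2$. Its derivative at $s$ is the left side of \eqref{eq:max} with $s'=s+\ell$. So Lemma~\ref{lem:max} applies at every $s\in(0,\tau)$ where $S\dot S=0$.

Now let there be four reversals $0,\tau,2\tau,3\tau$. Using \eqref{eq:sym} at $\tau$ and at $2\tau$, we obtain $q(t+2\tau)=Gq(t)$, where $G$ is a rotation about $e$. Let $s$ maximize $S^2$ on $[0,\tau]$. The reversals in $(s,s+2\tau)$ are $\tau$ and $2\tau$, and they are exchanged in Lemma~\ref{lem:max}. Together with \eqref{eq:sym}, this gives
\begin{align}
\norm{v(0)}=\norm{v(\tau)}=\norm{v(2\tau)}.\label{eq:equal}
\end{align}

\subsection{Three Reversals at Equal Speeds}\label{sec:equal}
We show that no optimal extremal has three consecutive reversals satisfying \eqref{eq:equal}. Assume the contrary, and put $m=\tau/2$.

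\paragraph*{Shape of an arc}
At a reversal, $v=-hK+\dot Se$. So $\dot S(\tau)=\pm\dot S(0)$. Let $G$ be the rotation about $e$ that takes $q(0)$ to $q(\tau)$, followed by reflection in the equator if the sign is negative. It maps the data of the extremal at $0$ to those at $\tau$. Hence $(q,p)(t+\tau)=(Gq,Gp)(t)$ on $[0,\tau]$.

If $S\dot S=0$ at some $s\in(0,\tau)$, Lemma~\ref{lem:max} shows that $\tau$ is the midpoint of $[s,s+\tau]$. Thus $s=m$. Changing the signs of $S$ and $\kappa$ together does not affect \eqref{eq:s1}--\eqref{eq:s4} or \eqref{eq:two}. We may therefore assume that
\begin{align}
S>0\ \text{ on }(0,\tau),\qquad\dot S>0\ \text{ on }(0,m).\label{eq:mono}
\end{align}
By this translation symmetry, \eqref{eq:sym}, and \eqref{eq:s4}, the functions $r,S,\kappa$ are even about $m$, and $a,z$ are odd about $m$. In particular, $a(m)=z(m)=0$.

\paragraph*{Signs on the half arc}
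We claim that on $(0,m)$
\begin{align}
a>0,\quad z<0,\quad -S<\kappa<0,\quad r<h.\label{eq:signs}
\end{align}
Suppose that $a<0$ on a maximal interval $(s_1,s_2)\subset(0,m)$. Since $a(0+)=1$ and $a(m)=0$, the function $a$ vanishes at both ends, where $r\dot a=1-2S^2$. Then $S(s_1)^2\ge\frac12\ge S(s_2)^2$, contrary to \eqref{eq:mono}. So $a\ge0$.

It follows that $z$ is convex. As $z(0)=z(m)=0$ and $\dot z(0)<0$, we have $z<0$. Equations \eqref{eq:s2} now give $\kappa<0$ and $aS>\kappa z>0$, and \eqref{eq:s4} gives $r<h$.

Finally, $S+\kappa>0$ for small $t$. At a first zero of $S+\kappa$ in $(0,m)$, equations \eqref{eq:s2} would give $r\dot\kappa=S(a+z)=r\dot S>0$. The derivative of $S+\kappa$ would be positive there, which is impossible. This proves \eqref{eq:signs}.

\paragraph*{Sign of the second variation}
All integrals in this paragraph are over $[0,m]$. Let $r_m=r(m)=\max r$. From \eqref{eq:s1} and \eqref{eq:s3},
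\begin{align*}
\frac{d}{dt}\frac{1-a^2}{r^2}=-\frac{4a\kappa^2}{r^3}\le0.
\end{align*}
Therefore $a^2\le1-r^2/r_m^2$, and
\begin{align}
\int r\,dt\ge\int\frac{r\dot r\,dt}{\sqrt{1-r^2/r_m^2}}=r_m^2.\label{eq:intr}
\end{align}
Next, write $rS^2z^2=rSz\,\frac{d}{dt}(r\kappa)$ and integrate by parts. The boundary terms vanish, and we obtain
\begin{align}
\int rS^2z^2dt&=-\int r\kappa z(aS+r\dot S)\,dt\nonumber\\
&\quad+\int r^2|S\kappa|(2r-h)\,dt\nonumber\\
&<\int r^3|S\kappa|\,dt,\label{eq:ibp}
\end{align}
where \eqref{eq:mono} and \eqref{eq:signs} are used in the last step.

The products $Sz$ and $a\kappa$ have the same sign, and $2a^2\kappa^2\le a^2(1-a^2)\le\frac14$. So \eqref{eq:Gam} gives
\begin{align*}
\Gamma\le8S^2z^2+4r^2|S\kappa|-\tfrac34.
\end{align*}
The first inequality in \eqref{eq:two} states that $\int r|S\kappa|\,dt\le\frac1{16}$. Combining this with \eqref{eq:intr} and \eqref{eq:ibp}, we find
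\begin{align*}
\int r\Gamma\,dt<12r_m^2\int r|S\kappa|\,dt-\frac34r_m^2\le0.
\end{align*}
Since $r\Gamma$ is even about $m$, this contradicts the second inequality in \eqref{eq:two}. Three reversals at equal speeds are thus excluded. By Section~\ref{sec:four}, four reversals are excluded in all cases.

\subsection{Maneuvers with a Small Control Impulse}
We now exclude three reversals, at any speeds, when $\bar ut_f\le\frac12\norm{J\Omega_\circ}$. In the present units, this condition is $\norm{v(t_-)}\ge2t_f$.

Suppose that $0,\tau,2\tau$ are reversals. Let $\rho_0$ be the minimum of $\norm{v}$ on $[0,\tau]$, and let $r_*,z_*$ be the maxima of $r,|z|$ there. This arc ends more than $\tau$ before $t_+$. Hence $\rho_0\ge2t_f-(t_f-\tau)>3\tau$, and $\norm{v}\le\rho_0+\tau<\frac43\rho_0$ on the arc.

We use a Sturm comparison, as in~\cite{CFOR}. By \eqref{eq:s1} and \eqref{eq:s3}, $\ddot r\ge-\norm{v}^2r$. Integrating against $\sin(\pi t/\tau)$ gives $\pi\le\frac43\rho_0\tau$. Therefore $\rho_0^2>9\pi/4>7$.

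By \eqref{eq:h},
\begin{align*}
z(t)=2\Big(1-\frac t\tau\Big)\int_0^tr\,ds-\frac{2t}\tau\int_t^\tau r\,ds.
\end{align*}
Each of the two terms lies in $[0,r_*\tau/2]$, so $z_*\le r_*\rho_0/6$. Also $r_*^2\rho_0^2\le1+z_*^2$ by \eqref{eq:s3}. It follows that $z_*^2\le1/35$ and $r_*^2<0.15$.

Since $|4Sz-2a\kappa|\le4|Sz|+1-S^2\le1+4z^2$, the first term of \eqref{eq:Gam} is at most $\frac12(39/35)^2<0.63$. For the second term, \eqref{eq:s4} and integration by parts give
\begin{align*}
\int_0^\tau r^nS\kappa\,dt=\int_0^\tau r^{n+1}\Big(r-h+\frac{2r-h}{n+1}\Big)dt.
\end{align*}
Using $n=1,2,3$, we obtain
\begin{align*}
&\int_0^\tau r\{2(h-2r)^2-4r^2\}S\kappa\,dt\\
&\quad=\int_0^\tau\Big\{6r^5-\frac{hr^2}3(55r^2-44hr+9h^2)\Big\}dt.
\end{align*}
The quadratic form is positive definite, since $44^2<4\cdot55\cdot9$, and $6r_*^4<0.14$. Hence
\begin{align*}
\int_0^\tau r\Gamma\,dt<(0.63+0.14-1)\int_0^\tau r\,dt<0,
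\end{align*}
which contradicts \eqref{eq:two}. The results of this section are collected as follows.

\begin{theorem}\label{thm:upper}
Let $J=jI_{3\times3}$ and $\norm{u}\le\bar u$. For arbitrary boundary attitudes and angular velocities, every time optimal control has these properties.
\begin{itemize}
\item It is continuous except for at most three reversals.
\item If it has three reversals, the angular speed at the second differs from the common angular speed at the first and the third.
\item If $\bar ut_f\le\frac12\norm{J\Omega_\circ}$, it has at most two reversals.
\end{itemize}
\end{theorem}

\section{An Example with Two Reversals}
We construct a maneuver that slightly tilts the axis of a rapidly spinning body during two revolutions. On $\Sph^3$ it resembles a low thrust change of an orbital plane, in which the normal thrust changes sign twice per orbit~\cite{Ede}. We accordingly use osculating elements.

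In this section time is rescaled so that the speed is close to one, and $Dv=\eps w$ with $\norm{w}\le1$ and $\eps>0$ small. Symbols are defined afresh, and constants do not depend on $\eps$.

\subsection{Equations of Motion in Osculating Elements}
In $\R^4=\mathbb{C}^2$, put
\begin{gather*}
E=(e^{i\theta}\cos\alpha,\,ie^{i\psi}\sin\alpha),\quad F=(ie^{i\theta}\sin\beta,\,e^{i\psi}\cos\beta),\\
q=E\cos\phi+F\sin\phi,\quad v=\rho(F\cos\phi-E\sin\phi).
\end{gather*}
Near zero, $(\theta,\psi,\alpha,\beta)$ are coordinates for the oriented plane of $q$ and $v$. Let $(w_0,w_1,w_2)$ be the components of $w$ in the orthonormal frame $v/\rho$, $N_1=\partial_\beta F$, $N_2=\partial_\alpha E$. The equations of motion are $\dot\rho=\eps w_0$, $\dot\phi+\pair{\dot E,F}=\rho$, and
\begin{align*}
\rho\pair{\dot E,N_l}=-\eps w_l\sin\phi,\quad\rho\pair{\dot F,N_l}=\eps w_l\cos\phi
\end{align*}
for $l=1,2$. Solving them gives $\dot\psi=O(\eps)$ and
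\begin{gather}
\dot\rho=\eps w_0,\quad\dot\beta=\frac{\eps w_1\cos\phi}\rho,\quad\dot\alpha=-\frac{\eps w_2\sin\phi}\rho,\label{eq:g1}\\
\dot\theta=-\eps\,b\cdot w,\qquad\dot\phi=\nu:=\rho+\eps\,c\cdot w,\label{eq:g2}
\end{gather}
where
\begin{align*}
b&=(0,\ \cos\alpha\cos\beta\sin\phi,\ \sin\alpha\sin\beta\cos\phi)/(\rho\Delta),\\
c&=(0,\ \sin\beta\cos\beta\sin\phi,\ \sin\alpha\cos\alpha\cos\phi)/(\rho\Delta),\\
\Delta&=\cos^2\alpha\cos^2\beta-\sin^2\alpha\sin^2\beta.
\end{align*}
We write $x=(\rho,\beta,\alpha)$ and use $\phi$ as the independent variable.

\subsection{Construction of the Maneuver}
Let $\alpha=w_2=0$, and adjoin to \eqref{eq:g1}, \eqref{eq:g2} the equations
\begin{gather}
w=Y_*/\norm{Y_*},\qquad Y_*=(\lambda,\ \rho^{-1}\cos\beta\sin\phi,\ 0),\label{eq:Y}\\
\dot\lambda=\sin\beta+\eps\rho^{-2}w_1\cos\beta\sin\phi.\label{eq:lam}
\end{gather}
At $\phi=0$ we impose $\rho=1$, $\sin\beta=-\eps h$, and $\lambda=0$, where $h$ is a parameter near $4/\pi$.

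On $[0,\pi/2]$, put $\mu=\lambda/\sin\phi$. Then $w$ is the unit vector along $(\mu,\rho^{-1}\cos\beta,0)$. The operator $f\mapsto(\sin\phi)^{-1}\int_0^\phi f$ is bounded on $C^1[0,\pi/2]$. So the integral form of the system is a smooth equation for $(\rho,\beta,\mu)$ in $C^1$. At $\eps=0$ it has the solution $(1,0,0)$, and its linearization is triangular with identity diagonal. The implicit function theorem gives a solution that depends smoothly on $(\eps,h)$.

Along this solution, $\frac{d}{dt}(\cos\beta\sin\phi)=\rho\cos\beta\cos\phi$. It follows that $\eps\norm{Y_*}$ and $\rho\sin\beta$ both have the time derivative $\eps(w_0\sin\beta+w_1\cos\beta\cos\phi)$. Thus
\begin{align}
\rho\sin\beta=\eps(\norm{Y_*}-h).\label{eq:int}
\end{align}
Substitution in \eqref{eq:lam} gives $d\lambda/d\phi=\eps(2\sin\phi-h)+O(\eps^2)$. The smooth function $\lambda(\pi/2)/\eps$ therefore equals $2-\pi h/2$ at $\eps=0$. Hence there is a smooth choice $h=4/\pi+O(\eps)$ for which $\lambda(\pi/2)=0$.

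The system is invariant under the two reflections
\begin{align*}
(\phi,\lambda,w_0,w_1)&\mapsto(\pi-\phi,-\lambda,-w_0,w_1),\\
(\phi,\lambda,w_0,w_1)&\mapsto(-\phi,-\lambda,-w_0,-w_1).
\end{align*}
They extend the solution to all $\phi$, with $x$ and $\lambda$ continuous and $\pi$-periodic. We denote it by $x_*,w_*$. It satisfies
\begin{gather*}
x_*=(1,0,0)+O(\eps),\qquad\norm{Y_*}\ge\tfrac12|\sin\phi|,\\
w_*=(0,\mathrm{sgn}\sin\phi,0)+O(\eps).
\end{gather*}
The control reverses exactly at the multiples of $\pi$, and it is uniformly Lipschitz between them. By \eqref{eq:Y} and \eqref{eq:lam},
\begin{align}
w_*(0\pm)=\pm(\sin\beta_*(0),\cos\beta_*(0),0).\label{eq:w0}
\end{align}

The maneuver is the part with $-\pi/2\le\phi\le3\pi/2$, starting from $\theta=\psi=0$. It has two reversals and duration $T_*=2\pi+O(\eps)$, and it decreases $\theta$ by $4\eps+O(\eps^2)$.

\subsection{Global Optimality}
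Consider any admissible maneuver with the same boundary states in $\SO\times\R^3$ and with duration $T\le T_*$. We show that it coincides with the constructed one.

\paragraph*{Number of revolutions}
Lift it from the same initial point. By \eqref{eq:g1} and \eqref{eq:g2}, it remains in the coordinate region, with $x=(1,0,0)+O(\eps)$ and $\nu=1+O(\eps)$. Its terminal pair $(q,v)$ is determined up to sign. So the terminal values of $x,\theta,\psi$ are the prescribed ones, and $\phi$ advances by $0$, $\pi$, or $2\pi$. In the first two cases $\theta$ changes by at most $2\eps+O(\eps^2)$, which is too little. Both maneuvers therefore have the range $[-\pi/2,3\pi/2]$, over which all integrals below are taken.

\paragraph*{Size of the deviation}
As functions of $\phi$, let
\begin{gather*}
y=x-x_*,\qquad\delta w=w-w_*,\qquad\gamma=1-w\cdot w_*,
\end{gather*}
and let $\cD=\int|\sin\phi|\gamma\,d\phi\le8$. We have $\frac12\norm{\delta w}^2\le\gamma\le2$. This implies
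\begin{gather}
\int\gamma\,d\phi\le C\sqrt\cD,\qquad\int|\sin\phi|\norm{\delta w}d\phi\le C\sqrt\cD,\label{eq:e1}\\
\int\norm{\delta w}d\phi\le C\cD^{1/3}.\label{eq:e2}
\end{gather}
The first bound follows by splitting the integral at $|\sin\phi|=\sqrt\cD$, and the second from the Cauchy--Schwarz inequality. The third follows from H\"older's inequality, since $|\sin\phi|^{-1/2}$ is integrable.

The function $y$ vanishes at both ends, and
\begin{align}
\norm{dy/d\phi}\le C\eps(\norm{y}+\norm{\delta w}).\label{eq:dy}
\end{align}
Gronwall's inequality and the equation for $\alpha$ give
\begin{align}
\norm{y}_\infty\le C\eps\cD^{1/3},\qquad\norm{\alpha}_\infty\le C\eps\sqrt\cD.\label{eq:e3}
\end{align}

\paragraph*{Comparison of the maneuver times}
With $\lambda(\phi)$ fixed as constructed above, define
\begin{align*}
\cH(\phi,x,w)=(b\cdot w+\lambda w_0-h)/\nu.
\end{align*}
At $(x_*,w_*)$, equations \eqref{eq:int} and \eqref{eq:lam} give
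\begin{gather}
\eps\cH=\sin\beta_*,\qquad\eps\,\partial_\rho\cH=-d\lambda/d\phi,\label{eq:H}\\
\partial_\beta\cH=\partial_\alpha\cH=0.\nonumber
\end{gather}
Along either maneuver, $\cH\,d\phi=\eps^{-1}(\lambda\,d\rho-d\theta)-h\,dt$. We subtract the two integrals and integrate by parts. Suppressing the argument $\phi$, we obtain
\begin{align}
h(T_*-T)=\int\{&\cH(x,w)-\cH(x_*,w_*)\nonumber\\
&-\partial_x\cH(x_*,w_*)\cdot y\}\,d\phi.\label{eq:comp}
\end{align}
By Taylor's formula, the integrand is $\cH(x,w)-\cH(x,w_*)+O(\norm{y}^2)$. Moreover,
\begin{gather*}
\cH(x,w)-\cH(x,w_*)=Y\cdot\delta w/\nu,\\
Y=b+(\lambda,0,0)-\eps\cH(x,w_*)\,c.
\end{gather*}

At $x=x_*$ we have $Y=Y_*$. The first component of $Y$ does not depend on $x$. The second is $\sin\phi$ times a smooth function of $x$. The third is
\begin{align*}
\sin\alpha\cos\phi\,\{\sin\beta-\eps\cH(x,w_*)\cos\alpha\}/(\rho\Delta),
\end{align*}
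and the expression in braces is $O(\norm{y})$ by \eqref{eq:H}. Hence
\begin{align*}
\norm{Y-Y_*}\le C\norm{y}(|\sin\phi|+|\alpha|).
\end{align*}
Also $Y_*\cdot\delta w=-\norm{Y_*}\gamma$. Writing $\norm{\cdot}_2$ for the $L^2$ norm, we find from \eqref{eq:e2} and \eqref{eq:e3} that the right side of \eqref{eq:comp} is at most
\begin{align*}
-\tfrac14\cD+C\norm{y}_2^2+C\sqrt\cD\norm{y}_2+C\eps^2\cD^{7/6}.
\end{align*}
For small $\eps$, it follows that
\begin{align}
0\le h(T_*-T)\le-\tfrac18\cD+C\norm{y}_2^2.\label{eq:main}
\end{align}

\paragraph*{Deviation between the reversals}
It remains to show that $\norm{y}_2=O(\cE)$, where $\cE=\eps(\norm{y}_2+\sqrt\cD)$.

The reversals divide the range into three intervals. Each contains one point $\phi_0\in\{-\pi/2,\pi/2,3\pi/2\}$. On that interval, the Cauchy--Schwarz inequality gives
\begin{align*}
\Big|\int_{\phi_0}^\phi\norm{\delta w}d\phi'\Big|^2\le C\cD\log\frac2{|\sin\phi|},
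\end{align*}
and the right side is integrable. By \eqref{eq:dy}, $y$ differs by $O(\cE)$ in $L^2$ from the function that equals $y(\pi/2)$ on $(0,\pi)$ and zero elsewhere. So it is enough to bound the three components of $y(\pi/2)$. The component $\alpha$ is $O(\cE)$ by \eqref{eq:e3}.

For the component $y_\rho$, observe that
\begin{align*}
|\nu-\nu_*-y_\rho|\le C\eps\{\norm{y}+(|\sin\phi|+|\alpha|)\norm{\delta w}\}.
\end{align*}
The integral of the right side is $O(\cE)$. Therefore
\begin{align*}
T_*-T=\int\frac{\nu-\nu_*}{\nu\nu_*}\,d\phi=\pi y_\rho(\pi/2)+O(\cE).
\end{align*}
By \eqref{eq:main} and \eqref{eq:e3}, $0\le T_*-T\le C\eps\norm{y}_2$. Thus $y_\rho(\pi/2)=O(\cE)$. This step relies on there being only one arc between reversals.

For the component $y_\beta$, let $\ell=\rho\sin\beta$. Then $d\ell/d\phi=\eps\,n\cdot w/\nu$, with $n=(\sin\beta,\cos\beta\cos\phi,0)$. On $[-\pi/2,\pi/2]$, equation \eqref{eq:w0} shows that $n_*=\mathrm{sgn}(\phi)w_*+O(|\sin\phi|)$. On this interval, the derivative of $\ell-\ell_*$ is consequently bounded by
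\begin{align*}
C\eps(\norm{y}+\gamma+|\sin\phi|\norm{\delta w}+|\nu-\nu_*|).
\end{align*}
By \eqref{eq:e1}, $\ell-\ell_*=O(\cE)$ at $\pi/2$. Hence $y_\beta(\pi/2)=O(\cE)$.

We have proved that $\norm{y}_2\le C\eps(\norm{y}_2+\sqrt\cD)$. For small $\eps$ this gives $\norm{y}_2\le C'\eps\sqrt\cD$, and \eqref{eq:main} then forces $\cD=0$. So $w=w_*$ almost everywhere, and the two maneuvers coincide.

In the original variables,
\begin{align*}
\frac{j\norm{\Omega_\circ}^2}{\bar u}=\frac{2\rho_*(-\pi/2)^2}\eps,\qquad\frac{\bar ut_f}{\norm{J\Omega_\circ}}=2\pi\eps+O(\eps^2).
\end{align*}
The first ratio is continuous in $\eps$, so it takes every sufficiently large value. The group $\mathrm{O}(4)$ is transitive on states of a given speed, and it commutes with $q\mapsto-q$. We have thus obtained the following.

\begin{theorem}\label{thm:lower}
Let $J=jI_{3\times3}$ and $\norm{u}\le\bar u$. There is an absolute constant $C_0$ with this property. For every initial state with $j\norm{\Omega_\circ}^2\ge C_0\bar u$, there is a terminal state for which the time optimal control is unique, has exactly two reversals, and satisfies $\bar ut_f\le\frac12\norm{J\Omega_\circ}$.
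\end{theorem}

Shifting the range of $\phi$ by a multiple of $\pi$ gives a congruent maneuver, which is also optimal and so carries a multiplier. By Lemma~\ref{lem:unique}, the multipliers on overlapping ranges agree after scaling. The whole extended solution therefore satisfies the necessary conditions \eqref{eq:P}, with one reversal in each revolution of the body. By Section~\ref{sec:equal}, no part of it with three reversals is optimal.

\section{Conclusions}
For a spherically symmetric rigid body with a two-norm bound on the control moment, the absence of singular arcs strengthens to a bound of three reversals that is independent of the boundary conditions. No such bound can be smaller than two. The exact maximum is two when the control impulse is at most half of the initial angular momentum. The first order conditions allow arbitrarily many reversals, so counting reversals is an additional test for a solution found by shooting.

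The same results apply to a body with any inertia matrix if the angular acceleration is taken as the control and its two-norm is bounded, since the equations are then of the form \eqref{eq:body}. Unequal moments of inertia with a bounded control moment are not covered. For the symmetric body, the one case left open is that of three equally spaced reversals, with a different speed at the middle one and with $\bar ut_f>\frac12\norm{J\Omega_\circ}$. Such a maneuver would have to satisfy both inequalities in \eqref{eq:two}.

\begin{thebibliography}{99}
\bibitem{ScrTho} S.~L. Scrivener and R.~C. Thompson, ``Survey of time-optimal attitude maneuvers,'' \emph{J. Guidance, Control, and Dynamics}, vol.~17, 1994.
\bibitem{BilWie} K.~D. Bilimoria and B.~Wie, ``Time-optimal three-axis reorientation of a rigid spacecraft,'' \emph{J. Guidance, Control, and Dynamics}, vol.~16, 1993.
\bibitem{SeyKum} H.~Seywald and R.~R. Kumar, ``Singular control in minimum time spacecraft reorientation,'' \emph{J. Guidance, Control, and Dynamics}, vol.~16, 1993.
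\bibitem{LLM} T.~Lee, M.~Leok, and N.~H. McClamroch, ``Time optimal attitude control for a rigid body,'' arXiv:0709.2514, 2007.
\bibitem{AgrBio1} A.~A. Agrachev and C.~Biolo, ``Switching in time-optimal problem with control in a ball,'' arXiv:1610.06755, 2016.
\bibitem{AgrBio2} A.~A. Agrachev and C.~Biolo, ``Optimality of broken extremals,'' arXiv:1709.07775, 2017.
\bibitem{CaiOri} J.-B. Caillau and M.~Orieux, ``Sufficient conditions for time optimality of systems with control on the disk,'' arXiv:1911.04276, 2019.
\bibitem{AgrMot} A.~A. Agrachev and M.~Motta, ``Second order optimality conditions for piecewise regular extremals in optimal control,'' arXiv:2607.10434, 2026.
\bibitem{CFOR} J.-B. Caillau, J.~F\'ejoz, M.~Orieux, and R.~Roussarie, ``On singularities of minimum time control-affine systems,'' \emph{SIAM J. Control Optim.}, vol.~60, no.~2, pp.~1143--1162, 2022.
\bibitem{Noa} L.~Noakes, ``Minimum $L^\infty$ accelerations in Riemannian manifolds,'' arXiv:1104.2392, 2011.
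\bibitem{DOM} O.~Dalin, A.~Ovseevich, and M.~Margaliot, ``An application of the mean motion problem to time-optimal control,'' arXiv:2502.13523, 2025.
\bibitem{AgrSac} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{ASZ} A.~A. Agrachev, G.~Stefani, and P.~Zezza, ``Strong optimality for a bang-bang trajectory,'' \emph{SIAM J. Control Optim.}, vol.~41, pp.~991--1014, 2002.
\bibitem{Sac} Yu.~L. Sachkov, ``Maxwell strata in the Euler elastic problem,'' \emph{J. Dynamical and Control Systems}, vol.~14, 2008.
\bibitem{Ede} T.~N. Edelbaum, ``Propulsion requirements for controllable satellites,'' \emph{ARS Journal}, vol.~31, 1961.
\end{thebibliography}

\end{document}
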